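# Sharp gap thresholds for multi-way spectral clustering by pivoted QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damle, Minden and Ying cluster a graph by applying a column-pivoted QR factorization to $k$ eigenvectors and rotating by the polar factor of the pivot columns. We determine, up to absolute constants, how well separated the clusters of an arbitrary $n$-node graph must be for each step to work. Let $\Upsilon$ be the $(k+1)$st normalized Laplacian eigenvalue divided by the largest cluster conductance. The pivots represent every cluster once $\Upsilon\gtrsim k^{1/3}\log n$, whatever the cluster sizes. The polar step requires more, namely $\Upsilon\gtrsim k^{1/2}\log n$. Both thresholds are attained by regular graphs with clusters of asymptotically equal size. Replacing the polar factor by a triangular solve recovers the clusters at the smaller threshold. For clusters of comparable size, sampling the candidate pivots removes the dependence on $n$.

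---

The column-pivoted QR factorization (CPQR) gives a direct way to turn eigenvectors into clusters [1]. Its original analysis needs the eigenspace to lie within $2^{-k}/\sqrt n$ of the span of the cluster indicators. The authors of [1] point out that their own sparse random examples are not covered, and they conjecture that the worst case of CPQR does not arise in their application. We ask the corresponding question with no random model: *how well clustered must a graph be before the method cannot fail?*

The answer differs for the two halves of the algorithm. Greedy pivoting tolerates errors of order $k^{-1/3}$ in each pivot, whereas the polar factorization tolerates only errors of order $k^{-1/2}$. The worst-case bottleneck is therefore the polar step.

## 1 Background and setup

Let $\mathcal G$ be a simple graph on $[n]$ without isolated nodes, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_x)$. The Laplacian $L=I-D^{-1}A$ is self-adjoint for $\langle f,g\rangle=\sum_x d_xf(x)g(x)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$.

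**Definition 1** (Gap [3]). Let $\mathcal C_1,\dots,\mathcal C_k$ partition $[n]$, with $2\le k<n$, and let $m_j=\operatorname{vol}(\mathcal C_j)=\sum_{x\in\mathcal C_j}d_x$. Put
$$\phi=\max_j\frac{\#\{\text{edges leaving }\mathcal C_j\}}{m_j},\qquad \Upsilon=\frac{\lambda_{k+1}}{\phi}.$$

Disconnected clusters are treated in [1], so we assume $\phi>0$. Then $\Upsilon\le 2n^2$.

Moving a few nodes between large clusters may barely change $\Upsilon$. We therefore judge a pivot by where a random walk started from it goes.

**Definition 2.** Let $\tau=4\log n$ and $H=\exp(-\tau L/\lambda_{k+1})$. Define $u_x(j)=(H1_{\mathcal C_j})(x)$, the probability that the continuous-time walk from $x$ is in $\mathcal C_j$ at time $\tau/\lambda_{k+1}$. The node $x$ *represents* $\mathcal C_j$ if $u_x(j)>1/2$.

By (1) below, the representatives of $\mathcal C_j$ differ from $\mathcal C_j$ by a set of volume $O(m_j\log n/\Upsilon)$. Throughout, $C$ and $c$ denote positive absolute constants. Our main results are as follows.

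| Goal | Holds for every graph with | Fails for some graphs with |
|---|---|---|
| A pivot represents each cluster | $\Upsilon\ge Ck^{1/3}\log n$ (Theorem 1) | $\Upsilon\ge ck^{1/3}\log n$, $k$ large (Theorem 3) |
| The polar rule recovers each cluster | $\Upsilon\ge Ck^{1/2}\log n$ (Theorem 2) | $\Upsilon\ge ck^{1/2}\log n$, $k\ge4$ (Theorem 4) |

### 1.1 Related work

Peng, Sun and Zanetti [3] used $\Upsilon$ to analyze rounding by `k-means`. Macgregor and Sun [4] showed that a constant gap suffices for nearly balanced clusters, given a constant-factor `k-means` approximation. Sinop [5] gave a polynomial-time rounding with no restriction on cluster sizes. Our lower bounds thus concern the direct $O(nk^2)$ method, and not the clustering problem itself.

Guarantees for methods that select extreme points have required much larger gaps. Through the standard subspace estimate $\sqrt{2/\Upsilon}$, the hypothesis of [1] asks for $\Upsilon\gtrsim4^kn$. Mizutani's ellipsoid method [6] returns an exactly optimal partition, under a gap at least $k$ times the ratio of a cluster's volume to its largest degree. Boedihardjo, Deng and Strohmer [7] prove row-wise eigenvector bounds. They require the outside degree of *every node* to be smaller than the internal connectivity by a factor of order at least $k\log n$. The logarithm in our bounds has the same source as theirs, the passage from an $\ell_2$ gap to an $\ell_\infty$ estimate.

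CPQR is also known as the successive projection algorithm. Its standard robustness theorem [8] allows Euclidean noise of relative size $k^{-1/2}$ divided by a squared condition number; see [9] for refinements and tightness. Lemma 2 measures noise in barycentric coordinates instead, allows size $k^{-1/3}$, and involves no condition number. Some structure is necessary, since CPQR can select poorly even from a matrix with orthonormal rows [10].

The picture of a spectral embedding as a simplex with probabilities for coordinates comes from work on metastability [11, 12]. Labelling by a triangular solve is due to Zha et al. [2].

## 2 Algorithm

### 2.1 Preliminaries

Let $V_k$ contain the top $k$ orthonormal eigenvectors of $D^{-1/2}AD^{-1/2}$. We use the usual random-walk scaling $F=D^{-1/2}V_k$ and write $f_x\in\mathbb R^k$ for row $x$ of $F$. On a regular graph this scaling does not affect the output, and the method is exactly that of [1].

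Let $U(M)$ denote the orthogonal polar factor of a nonsingular square matrix $M$. We use two bounds of R.-C. Li [13, 14], valid for nonsingular matrices:
$$\|U(M)-U(M')\|_2\le\frac{2\|M-M'\|_2}{\sigma_{\min}(M)+\sigma_{\min}(M')},\tag{L1}$$
$$\|U(BMX)-U(M)\|_F\le\sum_{Y=B,\,B^{-1},\,X,\,X^{-1}}\|Y-I\|_F.\tag{L2}$$

### 2.2 Algorithm statement

1. Compute the CPQR factorization of $F^T$. Each step selects a column $f_x$ farthest from the span of those already selected, with ties broken arbitrarily.
2. Let $M\in\mathbb R^{k\times k}$ contain the $k$ selected columns.
3. Label each node $x$ by one of two rules.
   - The *polar rule* [1] uses $\arg\max_j|(U(M)^Tf_x)_j|$.
   - The *interpolation rule* [2] uses $\arg\max_j|(M^{-1}f_x)_j|$.

Given the CPQR factors, the second rule is one triangular solve. For that rule, let $\widehat{\mathcal C}_j$ be the set of nodes with label $j$ and $(M^{-1}f_x)_j>2/3$.

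Before the proofs, we explain the cube root informally. Up to an error $\eta\asymp\log n/\Upsilon$, the embedded nodes lie in a simplex with one corner per cluster. The errors of about $k$ pivots can align and shrink the squared residual distance between two remaining corners by a factor $k\eta^2$. A node halfway between those corners then loses only a fraction $1/(k\eta^2)$ of its residual norm, while it may gain a fraction $\eta$ by protruding from the simplex. The two effects balance when $k\eta^3\asymp1$.

### 2.3 Analysis

Set $\epsilon=\tau/\Upsilon$, $\eta=4\epsilon$ and $\Delta=\operatorname{diag}(m_j^{-1/2})$. Let $P$ be the orthogonal projector onto the range of $F$, and define $a_x(j)=(PH1_{\mathcal C_j})(x)$. In this section, norms and adjoints of functions on the graph use the degree-weighted inner product.

**Lemma 1.** *Suppose $\eta\le1/3$. After an orthogonal change of coordinates, which affects neither pivots nor labels,*
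$$f_x=B\Delta a_x\quad\text{for all }x,\qquad\text{where }\|B-I\|_2\le\eta.$$
*Moreover:*

*(a) each $a_x$ is within $\ell_1$ distance $\eta$ of a probability vector;*

*(b) each coordinate vector $e_j$ is within $\ell_1$ distance $\eta$ of some $a_x$.*

*Proof.* Let $W$ have columns $1_{\mathcal C_j}/\sqrt{m_j}$. The inequality $(s-t)^2\le2s^2+2t^2$ on edges between clusters gives $W^*LW\preceq2\phi I$. Hence $\lambda_k\le2\phi$ and $\|(I-P)W\|_2^2\le2/\Upsilon\le\epsilon$.

Rotate the columns of $F$ so that $F^*W=(W^*PW)^{1/2}$. Since $\|P(H-I)\|_2\le2\epsilon$, the matrix $G=F^*HW$ satisfies $\|G-I\|_2\le3\epsilon$. Row $x$ of the identity $FG=PHW$ reads $G^Tf_x=\Delta a_x$. So $B=G^{-T}$ has the stated properties.

Next, $1-e^{-s}\le s$ gives
$$\sum_{x\in\mathcal C_j}d_x(1-u_x(j))=\sum_{x\notin\mathcal C_j}d_xu_x(j)=\langle1_{\mathcal C_j},(I-H)1_{\mathcal C_j}\rangle\le\epsilon m_j.\tag{1}$$

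The vector $\Delta(u_x-a_x)$ is row $x$ of $(I-P)HW$, an operator of norm at most $e^{-\tau}=n^{-4}$. As $km_{\max}\le n^3$ and $\epsilon\ge n^{-2}$,
$$\|u_x-a_x\|_1\le\sqrt{km_{\max}}\,\|\Delta(u_x-a_x)\|_2\le\epsilon.\tag{2}$$
This proves (a). By (1), some $x$ has $u_x(j)\ge1-\epsilon$, and (2) then gives (b). ∎

The next lemma is the main step, and it does not involve graphs.

**Lemma 2.** *Let $\Delta$ be any positive diagonal matrix, let $\|B-I\|_2\le\eta$, and let a finite family of vectors $a_x$ satisfy (a) and (b). Suppose $\eta k^{1/3}\le c_0$, a sufficiently small absolute constant. Then the $k$ pivots that CPQR selects from the columns $B\Delta a_x$ can be indexed $s_1,\dots,s_k$ so that $\delta_j=\|a_{s_j}-e_j\|_1$ satisfies*
$$\max_j\delta_j\le\frac1{20},\qquad\sum_j\delta_j^2\le Kk\eta^2,\qquad K=10^5.\tag{3}$$

*Proof.* Suppose inductively that the pivots so far are indexed by a proper subset $T\subset[k]$ and satisfy (3). Write $p_l=a_{s_l}$ and define
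$$N(a)=\operatorname{dist}\bigl(\Delta a,\ \operatorname{span}\{\Delta p_l:l\in T\}\bigr),\qquad\rho=\max_jN(e_j)>0.$$
Then $N$ is a Euclidean seminorm and $N(a)\le\rho\|a\|_1$. The value of $\rho$ does not increase from one step to the next.

*The next pivot determines a new index.* The residual norm of $B\Delta a$ lies between $(1-\eta)N(a)$ and $(1+\eta)N(a)$. By (b), the next pivot $B\Delta p$ has $N(p)\ge(1-3\eta)\rho$. By (a), there is a probability vector $u$ with $\|u-p\|_1\le\eta$, and so $N(u)\ge(1-4\eta)\rho$. Therefore
$$\sum_ju(j)N(e_j-u)^2=\sum_ju(j)N(e_j)^2-N(u)^2\le8\eta\rho^2.$$
Give the new pivot an index $i$ that minimizes $N(e_i-u)$. Since $N(e_i-e_j)\le2N(e_j-u)$,
$$\sum_ju(j)N(e_i-e_j)^2\le32\eta\rho^2.\tag{4}$$

We also have $N(e_i)\ge(1-4\eta-\sqrt{8\eta})\rho\ge\rho/\sqrt2$. For $l\in T$, in contrast, $N(e_l)=N(e_l-p_l)\le\rho/20$. Thus $i\notin T$.

Furthermore, $\rho^2\le2N(e_i)^2\le2\Delta_{ii}^2$. The same inequality held at every earlier step, when $\rho$ was no smaller, so
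$$\rho^2\le2\Delta_{ll}^2\qquad\text{for all }l\in T\cup\{i\}.\tag{5}$$
This is what removes the cluster sizes from the argument.

*The error of the new pivot.* Let $E$ have row $(e_l-p_l)^T$ for each $l\in T$, and zero rows elsewhere. Put
$$h=\sum_{r\ge0}E^re_i,\qquad g_i=\sum_{l\in T}h_l^2.$$
Then $h_i=1$, the support of $h$ lies in $T\cup\{i\}$, and $|h_l|\le1/19$ on $T$. The equation $h=e_i+Eh$ shows that $h^Tp_l=0$ for $l\in T$. Hence $|h^Ta|\le\|\Delta^{-1}h\|_2N(a)$ for every $a$.

By (5), $\rho^2\|\Delta^{-1}h\|_2^2\le2(1+g_i)$. Taking $a=e_i-e_j$ gives
$$N(e_i-e_j)^2\ge\frac{\rho^2}{3(1+g_i)}\qquad(j\ne i).$$
With (4), this yields $1-u(i)\le96\eta(1+g_i)$, and therefore
$$\delta_i\le200\eta(1+g_i).\tag{6}$$

*The total amplification.* Let $\Gamma=\sum_{r\ge1}|E|^r$, with the absolute value taken entrywise. Row $l$ of $\Gamma$ sums to at most $20\delta_l/19$. The matrix used at any earlier step is the present $E$ with some rows set to zero. Thus $g_j\le\sum_{l\in T}\Gamma_{lj}^2$ for every $j\in T\cup\{i\}$, and
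$$\sum_{j\in T\cup\{i\}}g_j\le\sum_{l\in T}\Bigl(\sum_j\Gamma_{lj}\Bigr)^2\le2\sum_{l\in T}\delta_l^2\le2Kk\eta^2.$$
Applying (6) at this step and all earlier ones, we obtain
$$\delta_i\le200(\eta+2Kk\eta^3),\qquad\sum_{j\in T\cup\{i\}}\delta_j^2\le8\cdot10^4\,k\eta^2\,(1+4K^2k\eta^4).$$
For small $c_0$, these bounds give (3) on $T\cup\{i\}$. ∎

**Theorem 1.** *If $\Upsilon\ge Ck^{1/3}\log n$, the pivots can be indexed so that $u_{s_j}(j)\ge0.9$ for every $j$. In particular, exactly one pivot represents each cluster. The interpolation rule satisfies*
$$\frac{\operatorname{vol}(\widehat{\mathcal C}_j\,\triangle\,\mathcal C_j)}{\operatorname{vol}(\mathcal C_j)}=O\Bigl(\frac1\Upsilon+\frac{\log^2n}{\Upsilon^2}\Bigr)\qquad\text{for every }j.$$

*Proof.* The first claim follows from Lemmas 1 and 2 and from (2).

Write $M=B\Delta X$, where $X=[a_{s_1},\dots,a_{s_k}]$. Then $M^{-1}f_x=X^{-1}a_x$. By (3), $X^{-1}-I$ has $\ell_1$ operator norm at most $1/19$, so
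$$\|M^{-1}f_x-a_x\|_1\le1/12,\qquad\|M^{-1}f_x\|_1<4/3.$$
A coordinate larger than $2/3$ is therefore the largest in absolute value. Consequently, each $x\in\widehat{\mathcal C}_j\triangle\mathcal C_j$ has $|a_x(j)-1_{\mathcal C_j}(x)|\ge1/4$. Chebyshev's inequality completes the proof, because
$$\|PH1_{\mathcal C_j}-1_{\mathcal C_j}\|^2=\|P(H-I)1_{\mathcal C_j}\|^2+\|(I-P)1_{\mathcal C_j}\|^2\le(4\epsilon^2+2/\Upsilon)m_j.\qquad∎$$

**Theorem 2.** *If $\Upsilon\ge C\sqrt k\log n$, then after a permutation of the labels, the polar rule mislabels at most a fraction $O(\sqrt k\log n/\Upsilon)$ of the volume of each cluster.*

*Proof.* Both $\|B-I\|_F$ and $\|X-I\|_F$ are $O(\sqrt k\,\eta)$. Since $U(\Delta)=I$, bound (L2) gives $\|U-I\|_F=O(\sqrt k\,\eta)$ for $U=U(M)$. For large $C$ it follows that $\|U^TB-I\|_2\le1/10$.

For $x\in\mathcal C_j$, put $y_x=\sqrt{m_j}\,\Delta a_x$. If $\|y_x-e_j\|_2\le1/4$, then $\|\sqrt{m_j}\,U^Tf_x-e_j\|_2<1/2$, so $x$ receives label $j$.

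Let $w_{ij}=\langle1_{\mathcal C_i},H1_{\mathcal C_j}\rangle\ge0$. By (1) and (2), the degree-weighted mean of $\|y_x-e_j\|_2$ over $\mathcal C_j$ is at most
$$2\epsilon+\sum_{i\ne j}\frac{w_{ij}}{\sqrt{m_im_j}}\le2\epsilon+\Bigl(\sum_{i\ne j}\frac{w_{ij}}{m_j}\Bigr)^{1/2}\Bigl(\sum_{i\ne j}\frac{w_{ij}}{m_i}\Bigr)^{1/2}\le(2+\sqrt k)\epsilon.$$
Markov's inequality gives the result. ∎

### 2.4 Connections to the randomized variant

The randomized method of [1] restricts the pivots to $r$ independent samples from the leverage distribution $\Pr(x)=d_x\|f_x\|_2^2/k$. It was introduced for speed, but it can also be more reliable.

**Corollary 1.** *Let $\beta=m_{\max}/m_{\min}$, $0<\xi<1$ and $r\ge8k\log(2k/\xi)$. With probability at least $1-\xi$, Theorems 1 and 2 hold for the randomized method with $\log n$ replaced by $\log(r\beta\Upsilon/\xi)$ throughout, including in Definition 2.*

*Proof.* The number of nodes entered only through the last inequality of (2). With the new $\tau$, let $\mathcal B$ be the set of nodes where that inequality fails. We have
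$$\sum_xd_x\|\Delta(u_x-a_x)\|_2^2\le ke^{-2\tau},\qquad\|f_x\|_2^2\le\frac4{m_{\min}}+4\|\Delta(u_x-a_x)\|_2^2.$$
It follows that
$$\operatorname{vol}(\mathcal B)\le k^2m_{\max}\Upsilon^2e^{-2\tau}\le\frac{m_{\min}}\Upsilon,\qquad\Pr(\mathcal B)\le8k\beta\Upsilon^2e^{-2\tau}\le\frac{\xi}{2r}.$$

By (1), the nodes of $\mathcal C_j\setminus\mathcal B$ with $u_x(j)\ge1-3\epsilon/2$ have volume at least $m_j/4$. Each satisfies $\|a_x-e_j\|_1\le\eta$ and $\|f_x\|_2^2\ge1/(2m_j)$. Together they have sampling probability at least $1/(8k)$.

With probability at least $1-\xi$, the sample therefore avoids $\mathcal B$ and satisfies (a) and (b). Both proofs then apply to all nodes outside $\mathcal B$, and $\operatorname{vol}(\mathcal B)$ is absorbed by the error bounds. ∎

## 3 Worst-case graphs

We now show that both thresholds are sharp. The examples consist of $k$ large expanders with thin tails attached. The eigenvectors grow along each tail, so its tip attracts a pivot.

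### 3.1 Graphs with prescribed outliers

Write $\bar e=\mathbf 1/k$ and $J=\mathbf 1\mathbf 1^T$.

**Lemma 3.** *Fix $k$, a rational $\alpha>0$, and finitely many rational probability vectors $v_i\in\mathbb R^k$. For every large integer $\ell$ there is a simple regular graph with $\log n\le3\ell$. Its nodes form equal cores $K_1,\dots,K_k$ and tail classes $T_{i,h}$, $1\le h\le\ell$, and the tails contain $o(n)$ nodes. With $\lambda=\alpha/\ell$, the following hold.*

1. *We have $\lambda_{k+1}\ge c$. Every partition with $K_j\subseteq\mathcal C_j$ has $\phi\le2\lambda$, and hence $\Upsilon\ge c\log n/(6\alpha)$.*
2. *A walk from tail $i$ first enters the cores according to the distribution $v_i$. It leaves a core at rate at most $2\lambda$.*
3. *After a common scaling and rotation, and up to errors $o(1/\ell)$, nodes of $K_j$ are embedded at $e_j$, and nodes of $T_{i,h}$ at $\bar e+\kappa_h(v_i-\bar e)$. Here $\kappa_0=1$ and $1+4\lambda\le\kappa_h/\kappa_{h-1}\le1+10\lambda$.*

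*Proof.* In this proof only, implied constants may depend on the fixed data. Take degree $d=d_0\ell2^\ell$, where the fixed integer $d_0$ clears all remaining denominators below. Set $|T_{i,h}|=4d\,2^{\ell-h}$ and $|K_j|=m=2^\ell|T_{i,1}|$. Join the classes by biregular bipartite graphs with these degrees.

| Pair of classes | Degree from first to second | Degree from second to first |
|---|---|---|
| $T_{i,h},\ T_{i,h+1}$ | $d/8$ | $d/4$ |
| $T_{i,1},\ K_j$ | $dv_i(j)/4$ | $2^{-\ell}dv_i(j)/4$ |
| $K_j,\ K_{j'}$ | $d\lambda/k$ | $d\lambda/k$ |

Cubic expanders with a uniform spectral gap exist on every even number of nodes from four upward [15]. Inside each class, place such an expander with every node replaced by $d/8$ copies. Then add perfect matchings inside the class until all degrees equal $d$. Dirac's theorem supplies the matchings, since each class has even size at least $4d$.

*The gap.* Functions constant on each class form an invariant subspace of $L$. On its orthogonal complement, the expanders give $L\succeq cI$.

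Let $\psi=2^{h/2}$ on $T_{i,h}$ and $\psi=0$ on the cores. On the tails, $L\psi\ge\frac{3-2\sqrt2}{8}\psi\ge\psi/50$. By the Perron–Frobenius theorem, functions vanishing on the cores have Rayleigh quotient at least $1/50$.

Together these facts bound the Rayleigh quotient below on the functions with zero sum on each core. That subspace has codimension $k$, so $\lambda_{k+1}\ge c$. The rest of items 1 and 2 follows from the table.

*The embedding of the cores.* If $W_0$ has columns $1_{K_j}/\sqrt m$, then in the Euclidean norm
$$LW_0=\lambda W_0(I-J/k)+O(2^{-\ell/2}).$$
By the Davis–Kahan theorem, the bottom eigenspace has an orthonormal basis $V=W_0+O(2^{-\ell/2})$. It satisfies $LV=V\Lambda$, where $\Lambda=\lambda(I-J/k)+O(2^{-\ell/2})$. Its columns are constant on classes, so the rows of $\sqrt m\,V$ on $K_j$ equal $e_j+O(2^{-\ell/2})$.

*The embedding of the tails.* Let $f$ be an eigenfunction with eigenvalue $z\in[0,2\lambda]$. Let $f_h$ be its value on $T_{i,h}$, and put $f_0=\sum_jv_i(j)f(K_j)$ and $f_{\ell+1}=f_\ell$. Then
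$$zf_h=\tfrac14(f_h-f_{h-1})+\tfrac18(f_h-f_{h+1}).$$
Hence $f_h=r_h(z)f_{h-1}$, where
$$r_{\ell+1}=1,\qquad r_h^{-1}=1-4z-\tfrac12(r_{h+1}-1).$$
For $z\le1/90$, backward induction gives $1+4z\le r_h\le1+10z$ and $0\le r_h'=r_h^2(4+r_{h+1}'/2)\le14$.

The product $\kappa_h(z)=r_1(z)\cdots r_h(z)$ is therefore $O(\ell)$-Lipschitz on $[0,2\lambda]$. With $\kappa_h=\kappa_h(\lambda)$, this gives
$$\kappa_h(\Lambda)=J/k+\kappa_h\,(I-J/k)+O(\ell2^{-\ell/2}).$$
Applying this matrix to $v_i+O(2^{-\ell/2})$ proves item 3. ∎

We call the points of item 3, without their errors, *ideal*. Put $\kappa=\kappa_\ell$, so that $1+4\alpha\le\kappa\le e^{10\alpha}$. The ideal *tips* are
$$z_i=\kappa v_i-(\kappa-1)\bar e.$$
In the rest of this section, $N$ denotes distance to the span of the ideal pivots selected so far, and $\rho$ is its maximum over all ideal points.

**Lemma 4.** *As long as $\rho\ge2/\sqrt k$, the next pivot is, for large $\ell$, a core node or a tip with ideal residual $\rho-o(1)$.*

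*Proof.* Inductively, the earlier ideal pivots have bounded norms and were selected with residuals bounded below independently of $\ell$. Actual and ideal residuals therefore differ by $o(1/\ell)$.

A tail point other than a tip has the form $\theta z_i+(1-\theta)\bar e$ with $0\le\theta\le1-2\lambda$. Since $N(\bar e)\le k^{-1/2}\le\rho/2$, its residual is at most $(1-\lambda)\rho$. It cannot be selected. ∎

### 3.2 A cluster without a pivot

**Theorem 3.** *For every sufficiently large $k$, there are arbitrarily large regular graphs with $k$ clusters of asymptotically equal size and $\Upsilon\ge ck^{1/3}\log n$, in which some cluster $\mathcal C_j$ contains no pivot. Moreover, every pivot $s$ has $u_s(j)\le1/3$.*

*Proof.* Choose a rational $\delta\in[11k^{-1/3},12k^{-1/3}]$ and put $\alpha=3\delta$. Then $12\delta\le\kappa-1=O(\delta)$.

Call five indices $0,1,2,3,4$ *special* and the other $k-5$ *ordinary*. Split the ordinary indices into four equal groups $I_1,\dots,I_4$, with at most three left over. In Lemma 3, use
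$$v_i=(1-\delta)e_i+\delta\,\frac{e_j+2e_0}{3}\quad(i\in I_j),\qquad v_i=e_i\quad(i\text{ left over}).$$
Add one more tail, with vector $w=(e_1+e_2+e_3+e_4)/4$ and tip $z_*$.

*The ordinary tips are selected first.* Consider a combination $\sum_ib_iz_i$ of ordinary tips. Its ordinary coordinates have norm at least $(1-\kappa\delta)\|b\|_2\ge\|b\|_2/2$. If $\|b\|_2\ge4$, this is at least $2$. If $\|b\|_2<4$ and $b_i=1$, then coordinate $i$ is at least
$$\kappa(1-\delta)-4(\kappa-1)/\sqrt k\ge1+\delta.$$
Thus each ordinary tip is at distance at least $1+\delta$ from the span of the others. The core points and $z_*$ have norm at most $1$. By Lemma 4, the first $k-5$ pivots are the ordinary tips.

*The next pivot is $z_*$.* We first bound $N(w)$ from below. The vector $q=2(e_1+\dots+e_4)-e_0$ is orthogonal to every ordinary $v_i$ and has norm $\sqrt{17}$. If $\|b\|_2<4$, then $q^T(w-\sum b_iz_i)=2+O(k^{-1/2})$. If $\|b\|_2\ge4$, the ordinary coordinates of $w-\sum b_iz_i$ have norm at least $2$. Hence $N(w)\ge0.4$, and
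$$N(z_*)\ge\kappa N(w)-(\kappa-1)k^{-1/2}\ge(1+6\delta)N(w).$$

The average of the tips in $I_j$ has zero residual, which gives
$$N(e_j+2e_0)\le\frac3\delta\bigl(|I_j|^{-1/2}+k^{-1/2}\bigr)\le\omega:=\frac{10}{\delta\sqrt k}.$$
So $N(e_j-w)\le2\omega$ for $1\le j\le4$, and $N(e_0)\le(N(w)+\omega)/2<N(w)$.

The seminorm $N$ is invariant under permuting the indices $1,\dots,4$ together with their groups. Therefore $e_j-w$ and $w$ are orthogonal for its inner product. Since $\delta^3k\ge1250$,
$$N(e_j)\le\sqrt{N(w)^2+4\omega^2}\le\Bigl(1+\frac{1250}{\delta^2k}\Bigr)N(w)\le(1+\delta)N(w).$$
Finally, an ordinary core has $N(e_i)\le\|e_i-z_i\|_2=O(\delta)$. Lemma 4 now forces the selection of $z_*$.

*A core is missed.* Four pivots remain for five special cores, so some special core $K_j$ receives none. Assign all tails to other clusters, so that $\mathcal C_j=K_j$.

From any node outside $K_j$, the first core visited is $K_j$ with probability at most $1/4$. The walk leaves its first core before time $\tau/\lambda_{k+1}=O(\ell)$ with probability $O(\delta)$. Hence every pivot $s$ has $u_s(j)\le1/4+O(\delta)\le1/3$. ∎

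### 3.3 Clusters merged by the polar factor

**Theorem 4.** *For every $k\ge4$, there are arbitrarily large regular graphs with $k$ clusters of asymptotically equal size and $\Upsilon\ge c\sqrt k\log n$, on which the polar rule gives one label to all but an $o(1)$ fraction of two different clusters.*

*Proof.* We use $k$ tails and put $Z=[z_1,\dots,z_k]$. The pivots are exactly the tips provided that
$$\sigma_{\min}(Z)\ge2/\sqrt k\quad\text{and each }e_j\text{ equals }\textstyle\sum_ib_iv_i\text{ for some }b\text{ with }\|b\|_1\le1+\alpha.\tag{7}$$
Indeed, while only tips have been selected and some tip remains, $\rho\ge\sigma_{\min}(Z)$. Also $\sum_i b_i=1$, so $\kappa e_j=\sum_ib_iz_i+(\kappa-1)\bar e$, and
$$\kappa N(e_j)\le\bigl(1+\alpha+(\kappa-1)/2\bigr)\rho\le(\kappa-\alpha)\rho.$$
Lemma 4 then selects another tip. By (L1), it remains to find examples satisfying (7) in which two rows of $U(Z)$ have their largest absolute entry in the same column, with a margin independent of $\ell$.

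*Large $k$.* Take $\delta=30/\lceil\sqrt k\rceil$ and $\alpha=3\delta$. Let $v=(2e_1+e_2)/3$ and $v_i=(1-\delta)e_i+\delta v$. Then $v=(2v_1+v_2)/3$ and $e_j=(v_j-\delta v)/(1-\delta)$, which gives the second condition in (7).

In the spectral norm, $Z=Z_0+O(k^{-1/2})$, where
$$Z_0=I+\gamma\hat v\hat w^T,\qquad\gamma=10\sqrt5,\qquad\hat v=\frac{2e_1+e_2}{\sqrt5},\qquad\hat w=\frac{e_3+\dots+e_k}{\sqrt{k-2}}.$$
Since $\sigma_{\min}(Z_0)\ge1/(1+\gamma)$, the first condition also holds.

The matrix $U(Z_0)$ rotates the plane of $\hat v$ and $\hat w$ through an angle with cosine $t=2/\sqrt{4+\gamma^2}<0.1$, and fixes the orthogonal complement. By (L1), up to entrywise errors $O(k^{-1/2})$, the first two rows of $U(Z)$ are
$$\tfrac15\,(1+4t,\ -2+2t,\ 0,\dots,0)\qquad\text{and}\qquad\tfrac15\,(-2+2t,\ 4+t,\ 0,\dots,0).$$
Both cores receive label $2$ once $k$ exceeds an absolute constant $k_0$.

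*The range $4\le k\le k_0$.* Let $S$ be the skew-symmetric $4\times4$ matrix with $S_{12}=S_{13}=S_{24}=S_{34}=1$, $S_{41}=2$ and $S_{23}=0$. Then $S\mathbf 1=0$. For a small rational $t>0$, the matrix
$$Y=(J/2-I)(I-tS)(I+tS)^{-1}=J/2-I+2tS+O(t^2)$$
is rational, orthogonal and fixes $\mathbf 1$. Its second and third columns both have their strictly largest absolute entry in row 1.

Extend $Y$ by the identity to size $k$, and take the probability vectors $v_i=\bar e+(Y^Te_i-\bar e)/k$. Then
$$Z=Y^T\bigl(J/k+(\kappa/k)(I-J/k)\bigr),\qquad U(Z)=Y^T.$$
Condition (7) holds for a sufficiently large $\alpha$ depending only on $k_0$. Cores 2 and 3 both receive label $1$. ∎

**Remark.** For large $k$, the graphs of Theorem 4 satisfy the hypothesis of Theorem 1. The same pivots that make the polar rule merge two clusters then give accurate clusters under the interpolation rule. For fixed $k$ and $n\to\infty$, Corollary 1 shows that the polar rule also succeeds on these graphs, with probability at least $1-\xi$, when its pivots come from a sample of size $\lceil8k\log(2k/\xi)\rceil$.

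## 4 Discussion and conclusion

The exponential worst case of CPQR is not the obstacle to clustering a graph, which supports the expectation in [1]. The pivots need a gap of order $k^{1/3}\log n$, and the full algorithm needs a gap of order $k^{1/2}\log n$. Neither threshold depends on the cluster sizes. The triangular solve of Zha et al. avoids the loss in the polar step at the same asymptotic cost.

The results have some limits. The constants are large and have not been optimized, and the lower bounds take $n$ large for each $k$. On irregular graphs we use the scaled eigenvectors $D^{-1/2}V_k$ and make no claim about the unscaled ones. Finally, Theorem 3 shows sharpness for pivot selection only. A pivot lying between clusters can still produce correct interpolation labels, so the exact threshold for that rule may be lower.

## References

1. A. Damle, V. Minden and L. Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251.
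2. H. Zha, X. He, C. Ding, M. Gu and H. Simon. Spectral relaxation for K-means clustering. *NIPS*, 2001.
3. R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! arXiv:1411.2021.
4. P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. arXiv:2208.01724.
5. A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. arXiv:1503.00827.
6. T. Mizutani. Convex programming based spectral clustering. arXiv:1805.04246.
7. M. Boedihardjo, S. Deng and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627.
8. N. Gillis and S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.
9. G. Barbarino and N. Gillis. On the robustness of the successive projection algorithm. arXiv:2411.16195.
10. L. Chen, Z. Liu, W. He and B. Dong. Iteris: agentic research loops for computational mathematics. arXiv:2606.02484.
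11. P. Deuflhard and M. Weber. Robust Perron cluster analysis in conformation dynamics. *Linear Algebra Appl.* 398, 2005.
12. B. Gaveau and L. S. Schulman. Multiple phases in stochastic dynamics: geometry and probabilities. *Phys. Rev. E* 73, 2006.
13. R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* 16, 1995.
14. R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT* 37, 1997.
15. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
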